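# DIFFERENCE AND CHAIN RULES FOR FRÉCHET SUBGRADIENTS BY TRANSITIVITY

Claude

*Autonomous unpublished manuscript*

We prove the Mordukhovich–Nam–Yen difference rule for Fréchet subgradients of extended-real-valued functions on normed spaces by one application of transitivity in a preorder. The same step gives their chain rule for an inner mapping that is calm at the reference point. No smooth variational description, normal cone, or auxiliary sum rule is used. For the difference rule alone, the gain over the shortest earlier argument is modest: an intermediate rule and a domain condition disappear, but the underlying estimate is the same.

*Keywords:* Fréchet subgradients; Difference rule; Chain rule; Calmness; Necessary optimality conditions

*Mathematics Subject Classification:* Primary: 49J52; Secondary: 90C30

## 1 Introduction

This note concerns exact calculus rules for Fréchet subgradients, that is, rules that involve only the reference point. Let $X$ be a real normed space, and let $\varphi\colon X\to\overline{\mathbb R}:=[-\infty,\infty]$ be finite at $\bar x$. The *Fréchet subdifferential* $\widehat\partial\varphi(\bar x)$ consists of those $x^*\in X^*$ such that, for every $\varepsilon>0$,

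$$\langle x^*,x-\bar x\rangle\le\varphi(x)-\varphi(\bar x)+\varepsilon\|x-\bar x\|\quad\text{for all } x \text{ near }\bar x. \tag{1.1}$$

The *upper subdifferential* is $\widehat\partial^+\varphi(\bar x):=-\widehat\partial(-\varphi)(\bar x)$.

The principal result of Mordukhovich, Nam, and Yen [7, Theorem 3.1] is the *difference rule*

$$\widehat\partial(\varphi_1-\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial\varphi_2(\bar x)}\big[\widehat\partial\varphi_1(\bar x)-x^*\big], \tag{1.2}$$

stated for functions on a Banach space that are finite at $\bar x$ and satisfy $\widehat\partial\varphi_2(\bar x)\ne\emptyset$. Their proof replaces $\varphi_2$ by a minorant differentiable at $\bar x$ and then invokes a sum rule with a differentiable term. Their second major result, the *chain rule* [7, Theorem 3.7], also requires normals to graphs, a scalarization formula for coderivatives, and a separate sequential argument for the equality case.

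A much shorter route to (1.2) is known. One proves the elementary inclusion

$$\widehat\partial g(\bar x)+\widehat\partial h(\bar x)\subset\widehat\partial(g+h)(\bar x), \tag{1.3}$$

for which see Kruger's survey [5], and applies it to the decomposition $\varphi_1=(\varphi_1-\varphi_2)+\varphi_2$. This is the simplest earlier proof known to us. Boţ and Nechita [2, Proposition 4] carry it out for Dini–Hadamard subgradients and refer to Amahroq, Penot, and Syam [1] for the Fréchet case. They secure the decomposition by excluding the value $-\infty$ and assuming $\operatorname{dom}\varphi_1\subset\operatorname{dom}\varphi_2$. As for the chain rule, Hai, Lara, and Mordukhovich [4] have already replaced Lipschitz continuity by calmness in normed spaces. Their lower estimate [4, Theorem 3.3(ii)] still uses the smooth variational description.

Our approach is to read (1.1) as an *order relation* $x^*\preceq\varphi$ between two functions. Once $\bar x$ and the values at $\bar x$ are shifted to zero, the difference rule and the chain rule become, respectively,

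$$u^*+x^*\preceq u^*+\varphi_2\preceq\varphi_1\qquad\text{and}\qquad u^*\preceq\varphi(\cdot,f(\cdot))\preceq x^*+\langle y^*,f\rangle .$$

We claim no novelty for the statements, nor for comparing functions up to little-$o$ terms. Related orders appear in Giordano [3, Section 1.5] and Mossburger [9, Section 1.4]. What we offer is one short argument for both rules, at their full strength. It removes all the auxiliary machinery of [7]. Compared with the route through (1.3), it is only a streamlining, and *we have not found a proof of* (1.2) *that rests on an essentially simpler idea*. Remark 3.2 explains the obstacle.

Section 2 introduces the preorder. Section 3 proves the difference, sum, chain, product, and quotient rules. Section 4 derives the basic optimality condition for differences. All spaces are real and normed, and no proof depends on a cited result.

## 2 Basic Notions and Preliminaries

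If a sum or difference of two functions is indeterminate at some point, we allow it to take *any* value in $\overline{\mathbb R}$ there. Our results therefore hold under every convention for $\infty-\infty$. We need only the following rule, familiar from Moreau's arithmetic of extended reals [8]:

$$t\le a-b\ \Longrightarrow\ t+b\le a\qquad(t\in\mathbb R,\ a,b\in\overline{\mathbb R}). \tag{2.1}$$

This is clear if $b<\infty$ or $a=\infty$. In the remaining case $a-b=-\infty$, so the premise is false.

For extended-real-valued functions vanishing at the origin, write $\varphi\preceq\psi$ if, for every $\varepsilon>0$,

$$\varphi(x)\le\psi(x)+\varepsilon\|x\|\quad\text{for all } x\text{ near }0.$$

This relation is *transitive*: use $\varepsilon/2$ twice and intersect the two neighborhoods. It is also preserved when a function that is finite near $0$ and vanishes at $0$ is added to both sides. Regarding $x^*\in X^*$ as a function on $X$, we can restate the definitions as

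$$x^*\in\widehat\partial\varphi(0)\iff x^*\preceq\varphi,\qquad x^*\in\widehat\partial^+\varphi(0)\iff\varphi\preceq x^*. \tag{2.2}$$

Both relations hold exactly when $\varphi$ is Fréchet differentiable at $0$ with derivative $x^*$.

Translating the variable and subtracting constants do not affect subgradients. In the proofs of Theorems 3.1 and 3.4 we may thus assume that the reference points, and the values of the given functions and mappings at those points, are all zero.

## 3 Calculus of Fréchet Subgradients

We begin with the main theorem of [7].

**Theorem 3.1 (difference and sum rules).** *Let $\varphi_1,\varphi_2\colon X\to\overline{\mathbb R}$ be finite at $\bar x$.*

**(i)** *If $\widehat\partial\varphi_2(\bar x)\neq\emptyset$, then*

$$\widehat\partial(\varphi_1-\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial\varphi_2(\bar x)}\big[\widehat\partial\varphi_1(\bar x)-x^*\big]\subset\widehat\partial\varphi_1(\bar x)-\widehat\partial\varphi_2(\bar x). \tag{3.1}$$

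**(ii)** *If $\widehat\partial^+\varphi_1(\bar x)\neq\emptyset$, then*

$$\widehat\partial(\varphi_1+\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial^+\varphi_1(\bar x)}\big[x^*+\widehat\partial\varphi_2(\bar x)\big]\subset\widehat\partial^+\varphi_1(\bar x)+\widehat\partial\varphi_2(\bar x).$$

**Proof.** Let $x^*\preceq\varphi_2$ and $u^*\preceq\varphi_1-\varphi_2$. Then

$$u^*+x^*\preceq u^*+\varphi_2\preceq\varphi_1,$$

where the last step is (2.1) with $t=\langle u^*,x\rangle-\varepsilon\|x\|$. By (2.2), this is the first inclusion in (3.1). The second holds because the intersection has at least one term. Assertion (ii) is (i) for the pair $(\varphi_2,-\varphi_1)$. $\triangle$

**Remark 3.2 (comparison with the shortest earlier proof).** Written without the symbol $\preceq$, the proof is the single estimate

$$\langle u^*+x^*,x\rangle\le\langle u^*,x\rangle+\varphi_2(x)+\varepsilon\|x\|\le\varphi_1(x)+2\varepsilon\|x\|\quad\text{for } x \text{ near } 0.$$

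It uses neither (1.3) nor the decomposition $\varphi_1=(\varphi_1-\varphi_2)+\varphi_2$, which is why no domain condition arises. That condition can also be removed from the earlier proof, by an additional local check of the infinite values.

The addition of two error terms is common to both proofs, and it is contained in the theorem itself. For real-valued $g$ and $h$, applying (3.1) to the pair $(g+h,h)$ returns (1.3). In turn, (1.3) applied to $\psi-\varphi$ and $\chi-\psi$ shows that $\varphi\preceq\psi\preceq\chi$ implies $\varphi\preceq\chi$ for real-valued functions. Thus every proof of Theorem 3.1 also establishes this transitivity, which is the only analytic fact we used.

Reversing the comparison gives the equality case.

**Corollary 3.3 (subtracting a differentiable function).** *If $\varphi_1$ is finite at $\bar x$ and $\varphi_2$ is Fréchet differentiable there, then the first inclusion in* (3.1) *is an equality, and both of its sides equal $\widehat\partial\varphi_1(\bar x)-\nabla\varphi_2(\bar x)$.*

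**Proof.** Normalize as in Section 2 and put $x^*:=\nabla\varphi_2(0)$. Then $\varphi_2$ is finite near $0$, and $v^*\preceq\varphi_1$ implies

$$v^*-x^*\preceq v^*-\varphi_2\preceq\varphi_1-\varphi_2.$$

Hence $\widehat\partial\varphi_1(0)-x^*\subset\widehat\partial(\varphi_1-\varphi_2)(0)$. Since $x^*\in\widehat\partial\varphi_2(0)$, the conclusion follows from (3.1). $\triangle$

We turn to compositions. A mapping $f\colon X\to Y$ is *calm* at $\bar x$ if, for some $\ell\ge0$, one has $\|f(x)-f(\bar x)\|\le\ell\|x-\bar x\|$ for all $x$ near $\bar x$. Every mapping that is Lipschitz continuous around $\bar x$ is calm there, so the next theorem contains [7, Theorem 3.7]. We write $\langle y^*,f\rangle$ for the function $x\mapsto\langle y^*,f(x)\rangle$.

**Theorem 3.4 (chain rule).** *Let $f\colon X\to Y$ be calm at $\bar x$, and let $\varphi\colon X\times Y\to\overline{\mathbb R}$ be finite at $(\bar x,\bar y)$, where $\bar y:=f(\bar x)$. Put $\theta(x):=\varphi(x,f(x))$. If $\widehat\partial^+\varphi(\bar x,\bar y)\ne\emptyset$, then*

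$$\widehat\partial\theta(\bar x)\subset\bigcap_{(x^*,y^*)\in\widehat\partial^+\varphi(\bar x,\bar y)}\big[x^*+\widehat\partial\langle y^*,f\rangle(\bar x)\big]. \tag{3.2}$$

*If $\varphi$ is Fréchet differentiable at $(\bar x,\bar y)$ with derivative $(x^*,y^*)$, then*

$$\widehat\partial\theta(\bar x)=x^*+\widehat\partial\langle y^*,f\rangle(\bar x). \tag{3.3}$$

**Proof.** After normalization, $\|x\|+\|f(x)\|\le(1+\ell)\|x\|$ near $0$. The substitution $y=f(x)$ therefore turns a relation $\preceq$ on $X\times Y$ into the corresponding relation on $X$. So if $\varphi\preceq(x^*,y^*)$ and $u^*\preceq\theta$, then

$$u^*\preceq\theta\preceq x^*+\langle y^*,f\rangle,$$

which gives $u^*-x^*\preceq\langle y^*,f\rangle$ and proves (3.2). In the differentiable case we also have $(x^*,y^*)\preceq\varphi$. Then $v^*\preceq\langle y^*,f\rangle$ implies

$$x^*+v^*\preceq x^*+\langle y^*,f\rangle\preceq\theta,$$

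which is the remaining inclusion in (3.3). $\triangle$

Together, the two theorems give the product and quotient rules of [7, Theorems 3.9 and 3.11] without coderivatives.

**Corollary 3.5 (product and quotient rules).** *Let $\varphi_1,\varphi_2\colon X\to\mathbb R$ be calm at $\bar x$, and put $a_i:=\varphi_i(\bar x)$.*

**(i)** *If $\widehat\partial(-a_1\varphi_2)(\bar x)\ne\emptyset$, then*

$$\widehat\partial(\varphi_1\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial(-a_1\varphi_2)(\bar x)}\big[\widehat\partial(a_2\varphi_1)(\bar x)-x^*\big].$$

**(ii)** *If $a_2\ne0$ and $\widehat\partial(a_1\varphi_2)(\bar x)\ne\emptyset$, then*

$$\widehat\partial(\varphi_1/\varphi_2)(\bar x)\subset\bigcap_{x^*\in\widehat\partial(a_1\varphi_2)(\bar x)}a_2^{-2}\big[\widehat\partial(a_2\varphi_1)(\bar x)-x^*\big].$$

*Each inclusion is an equality if, in addition, $\varphi_2$ is Fréchet differentiable at $\bar x$.*

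**Proof.** Apply (3.3) to $f=(\varphi_1,\varphi_2)$ with the outer functions $y_1y_2$ and $y_1/y_2$, the latter defined arbitrarily where $y_2=0$. This gives, respectively,

$$\widehat\partial(\varphi_1\varphi_2)(\bar x)=\widehat\partial\big(a_2\varphi_1-(-a_1\varphi_2)\big)(\bar x),\qquad
\widehat\partial(\varphi_1/\varphi_2)(\bar x)=a_2^{-2}\,\widehat\partial(a_2\varphi_1-a_1\varphi_2)(\bar x).$$

Now use Theorem 3.1(i) for the inclusions and Corollary 3.3 for the equalities. $\triangle$

**Remark 3.6 (proximal subgradients).** Redefine $\varphi\preceq\psi$ to mean that, for some $\sigma\ge0$, one has $\varphi(x)\le\psi(x)+\sigma\|x\|^2$ near $0$. This relation is again transitive and preserved by adding finite functions, and the functionals $x^*\preceq\varphi$ are precisely the proximal subgradients of $\varphi$ at $0$. The proof of Theorem 3.1(i), with $t=\langle u^*,x\rangle-\sigma\|x\|^2$, then gives the proximal difference rule of [7, Remark 3.4]. See [6] for the proximal calculus.

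## 4 Necessary Conditions for Minimizing Differences

We close with the optimality condition on which the applications in [7, Section 4] are built. Those applications that also require the calculus of limiting subgradients are not treated here.

**Proposition 4.1 (local minimizers of differences).** *Let $\varphi_1,\varphi_2\colon X\to\overline{\mathbb R}$ be finite at a local minimizer $\bar x$ of $\varphi_1-\varphi_2$. Then*

$$\widehat\partial\varphi_2(\bar x)\subset\widehat\partial\varphi_1(\bar x).$$

**Proof.** After normalization, minimality and (2.1) with $t=0$ give $\varphi_2\preceq\varphi_1$. Hence $x^*\preceq\varphi_2$ implies $x^*\preceq\varphi_1$. $\triangle$
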